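# The stage complexity of randomized coarse grid methods for separable convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scaling algorithm of [11] locates a minimizer of a separable convex function of $n$ variables over a polytope in a logarithmic number of stages, using a large grid for each variable. The implementation in [10] uses only eight segments. We prove that no method so sparing can keep the logarithmic guarantee. Let a method, possibly randomized, ask $q$ questions about each cost function per stage: values, derivatives, Lagrangian minimizers, or arbitrary yes/no questions. Up to logarithmic factors, it needs $\sqrt{n/q}$ stages in the worst case to locate the optimum within a fixed fraction of the initial box, even for a totally unimodular matrix. For matrices of circuit imbalance at most $\kappa$, the corresponding bound is $\min\{n,\kappa,\sqrt{n\kappa/q}\}$. A deterministic routine shows that these bounds are tight, up to logarithmic factors, for totally unimodular matrices and for $n/q\le\kappa\le nq$. The bounds concern accuracy in the solution space, and the hard cost functions have exponentially different scales.

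## 0. Introduction

Our subject is the separable problem

$$\text{(RP)}\qquad \min\Big\{F(x)=\sum_{i=1}^n f_i(x_i)\ \Big|\ Ax=b,\ L\le x\le U\Big\}.$$

Each $f_i:\mathbb R\to\mathbb R$ is convex, the feasible set is nonempty, and no side of the box $[L,U]$ is longer than $B$. A point is *$\varepsilon$-accurate* if it is within $\varepsilon$ of some optimal solution in every coordinate.

Hochbaum and Shanthikumar [11] find such a point by successive piecewise linear approximation. Each stage evaluates the costs on a grid, solves a linear program, and halves the box. Thus $O(\log(B/\varepsilon))$ stages suffice, whatever the value of $n$. The price is a grid of order $n\Delta$ points for each variable, where $\Delta$ bounds the subdeterminants of the integer matrix $A$.

Hochbaum and Seshadri [10] replaced this grid by eight segments and a Lagrangian minimization for each variable. An earlier method of this type, with two segments, is studied by Meyer [13]. The random problems of [10], with up to 198 variables, never took more than eight stages, but the polynomial guarantee was lost. This raises a basic question. Could a better placement of a few points, perhaps at random, give a logarithmic number of stages on all problems?

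We show that it could not. With a bounded number of questions per variable per stage, every randomized method needs $\Omega(\sqrt n/\log^3 n)$ stages. This holds with $\Delta=1$ and $B/\varepsilon=24$, on convex dual network flow problems of the kind studied in [1]. The method may compute without limit between stages and may ask any yes/no question about a cost function. The bound therefore applies to decomposition methods in general, as long as they receive few bits per stage about each cost function.

We also obtain the trade-off between the number of questions and the number of stages. The proximity argument uses $\Delta$ as an upper bound on the circuit imbalance $\kappa$ of the matrix. For polynomially bounded $\kappa$, we show that a polylogarithmic number of stages requires $n\kappa$ questions per variable per stage, up to logarithmic factors. In this sense, the grid of [11] has the right size.

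When accuracy is measured in objective value, Chubanov [5] gives a polynomial algorithm for every matrix, and Dong et al. [6] need only $O(n\log(n/\varepsilon))$ subgradients of individual costs, requested sequentially. The lower bounds in [6] and [9] are logarithmic per variable, so they do not exclude a logarithmic number of stages. Polynomial lower bounds on parallel rounds go back to Nemirovski [14]; see also [4]. The hard functions there are nonseparable and hide directions in a space of high dimension. In (RP), the matrix is known and every unknown object is a function of one variable.

Our proof embeds a chain of table lookups in (RP). The outcome of one layer sets the prices in later layers. A price selects a breakpoint of an unknown cost function, and the exact position of that breakpoint carries one bit. Many such small displacements are added to form the next outcome.

Several ingredients are borrowed. Chains of lookups are the pointer chasing of communication complexity [15]. Geometrically decreasing weights are used to simulate sequential computation in [8], and to embed pointer chasing in cut problems in [2]. Slowly decreasing levels appear in [14]. To defeat random sampling, we hide each bit as a parity of table entries at secret addresses, as in the ciphers of [12] and [3].

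The difficulty specific to (RP) is that a totally unimodular system cannot amplify a signal. Each of $R$ layers may lose only a fraction $O(1/R)$ of the signal, although reading a large table requires large displacements. We resolve this by taking the high order digits of each address from older layers, whose signals are stronger.

Section 1 defines the class of methods and states the results. The hard problems are built in section 2, and section 3 bounds what a method can learn about them. Section 4 completes the proof of the lower bounds. Section 5 gives a routine that shows their tightness, and section 6 lists what remains open.

## 1. The class of methods and the main results

A *$q$-question method* is given $A$, $b$, $L$ and $U$. In one *stage*, it asks at most $q$ questions about each $f_i$ and then receives all the answers, exactly. A question is one of the following:

(i) the value, or a one-sided derivative, of $f_i$ at a chosen point;

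(ii) the smallest minimizer of $f_i(t)-wt+\rho t^2$ on $[L_i,U_i]$, for chosen $w$ and $\rho\ge0$;

(iii) any yes/no question about $f_i$.

The questions may depend on all earlier answers and on random choices. The algorithm of [11] is such a method with $q=O(n\Delta)$. An iteration of the Eight Segment routine of [10] takes a bounded number of stages with $q=9$.

A method *solves* a family of problems in $T$ stages if, on every member, it stops within $T$ stages and returns an $\varepsilon$-accurate point with probability at least $2/3$.

A nonzero vector in the kernel of $A$ is *elementary* if its support is minimal. The *circuit imbalance* $\kappa(A)$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector; see [7]. By Cramer's rule, $\kappa(A)\le\Delta$ for integer matrices. In particular, $\kappa(A)=1$ for totally unimodular matrices.

Throughout, $\ell=\log_2(2nq)$.

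THEOREM 1.1

There is an absolute constant $0<c\le1$ with the following properties, for all integers $n,q\ge1$ and for $\varepsilon=1/4$.

(a) There is a family of problems (RP) with $n$ variables, bounds $-3\le x_i\le3$, piecewise linear convex costs and a common totally unimodular matrix, which no $q$-question method solves in fewer than

$$c\,\sqrt{n/q}\,\big/\,\ell^3$$

stages.

(b) For every $\kappa\ge1$, there is such a family, with a common integer matrix satisfying $\kappa(A)\le\kappa$ in place of total unimodularity, which no $q$-question method solves in fewer than

$$c\,\min\{n,\ \kappa,\ \sqrt{n\kappa/q}\}\,\big/\,\ell^4$$

stages.

The following upper bound shows how little room theorem 1.1 leaves.

THEOREM 1.2

Let $q\ge6$ and $0<\varepsilon<B$, and let a bound $\kappa\ge\kappa(A)$ be given. A deterministic method that uses at most $q$ values of each $f_i$ per stage finds a feasible $\varepsilon$-accurate point in at most

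$$\big(2\lceil\sqrt{48n\kappa/q}\,\rceil+1\big)\lceil\log_2(B/\varepsilon)\rceil$$

stages.

For $q<6$, each stage can be spread over six. Hence, for fixed $B/\varepsilon\ge24$ and up to powers of $\ell$, the number of stages required is $1+\sqrt{n/q}$ for totally unimodular matrices. It is $1+\sqrt{n\kappa/q}$ when $n/q\le\kappa\le nq$. In these cases, neither randomization nor the more general questions gain more than logarithmic factors.

COROLLARY 1.3

Suppose that a $q$-question method solves, in $T<cn/\ell^4$ stages, all problems with $n$ variables, $\kappa(A)\le\kappa$, $B=6$ and $\varepsilon=1/4$. Then $q\ge c^3n\kappa/(T^3\ell^{10})$.

*Proof*

By theorem 1.1(b), either $qT^2\ge c^2n\kappa/\ell^8$ or $T\ge c\kappa/\ell^4$. The first inequality suffices, since $T\ge1$. In the second case, multiply by the inequality $qT^2\ge c^2n/\ell^6$ from theorem 1.1(a). □

## 2. The construction of the hard problems

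The construction depends on powers of two $R,M_0\ge2$ and on integers $g\ge2$, $K\ge1$. The choice $K=1$ will give a totally unimodular matrix. Define

$$M=M_0R=2^\mu,\quad N=\Big\lceil\frac{16M}{K}\Big\rceil,\quad \gamma=1-\frac1K,\quad \alpha_k=1-\frac{k}{2R},\quad \lambda_r=\Big\lceil\frac{2^r}{M_0}\Big\rceil, \tag{2.1}$$

where $k\le R$ is an integer and $0\le r<\mu$. Note that $1\le\lambda_r\le R/2$.

### 2.1. POTENTIALS AND SIGNALS

The variables of (RP) are a potential $p_v$ for each node of a network and a variable $x_e$ for each arc. An *ordinary* arc $e=(w,v)$ imposes $x_e=p_w-p_v$. A *closing* arc imposes $x_e=p_w-\gamma p_v$. The only other constraints are the bounds $\pm3$. We write the costs in terms of potentials, and give every difference that occurs its own arc. The objective is then separable.

The network has layers $k=1,\dots,R$. Layer $k$ has $g$ *addresses* $a^k_1,\dots,a^k_g\in\{0,\dots,M-1\}$. The binary digit of weight $2^r$ in each of these addresses is said to be *produced by layer* $k-\lambda_r$. If $k-\lambda_r\le0$, the digit is *public* and equals 0. The other digits are *secret*. One more secret digit, the *final digit*, is produced by layer $R$. All address digits of layer 1 are public, so there are at most $g\mu R$ secret digits.

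A digit $d$ has *sign* $\sigma=2d-1$. It is represented by a *signal*, which is a pair of nodes $s^+,s^-$. If layer $k$ produces the digit, the intended potentials of these nodes are $\sigma\alpha_k$ and $-\sigma\alpha_k$.

For two further nodes $w,v$, let $J(w,v)=|p_w-p_{s^+}|+|p_v-p_{s^-}|$. This convex cost does not depend on $\sigma$, but it satisfies

$$J(w,v)\ \ge\ \sigma(p_{s^+}-p_{s^-})-\sigma(p_w-p_v). \tag{2.2}$$

Equality holds if the signal has its intended potentials and $|p_w|,|p_v|\le\alpha_k$. In that range, the signal puts the price $\sigma$ on the difference $p_w-p_v$.

### 2.2. THE GATES

The network is assembled from *gates*, each with a cost $G$. For the analysis, we write $\tilde G\le G$ for the function obtained by replacing every $J$ in $G$ by the right-hand side of (2.2).

A *constant gate* is a node $s$ with cost $|p_s-\theta|$, for a given number $\theta$. We use these gates for the signals of public digits, with $\theta$ the intended potential.

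A *comparator* has two input nodes $u,v$ and a new node $w$. Its cost is $\psi(p_w-p_u)+\psi(p_w-p_v)$, where $\psi(t)=\max\{t,-2t\}$. As a function of $p_w$, this has slope at most $-1$ to the left of $\max\{p_u,p_v\}$ and slope 2 to the right. Using $\psi(-t)$ instead gives a comparator for the minimum.

A *reader* is specified by an input node $u$, a length $\delta>0$, a *table* $\tau:\{0,\dots,M-1\}\to\{-1,1\}$, and the signals of an address $a$. Let $\sigma_r$ and $J_r$ belong to digit $r$ of $a$. The reader has new nodes $w_0,\dots,w_\mu$. With $y=p_{w_\mu}-p_u$ and $y_r=p_{w_{r+1}}-p_{w_r}$, its cost is

$$\begin{aligned}G={}&\sum_{i=0}^{M-1}\big|y-\delta(4i+\tau(i))\big|+\sum_{r=0}^{\mu-1}2^rJ_r(w_r,u)\\&+M\sum_{r=0}^{\mu-1}\Big(|y_r|+|y_r-4\delta2^r|+J_r(w_{r+1},w_r)\Big).\end{aligned} \tag{2.3}$$

The first sum is the cost of a single arc. It is the only part that depends on the table.

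LEMMA 2.4

Fix the potentials of $u$ and of the signals. Then the function $\tilde G$ of a reader is minimized at

$$p_{w_r}=p_u+\delta\big(4(a\bmod 2^r)+\tau(a)\big),\qquad r=0,\dots,\mu.$$

It exceeds its minimum by at least the largest deviation of any $p_{w_r}$ from this value.

*Proof*

We have $p_{w_r}-p_u=y-\sum_{r'\ge r}y_{r'}$ and $\sum_r2^r\sigma_r=2a+1-M$. Put $\theta_r=\sum_{r'\le r}2^{r'}\sigma_{r'}$, so that $|\theta_r|\le M-1$. Up to a constant, $\tilde G$ is the sum of the functions

$$\sum_i\big|y-\delta(4i+\tau(i))\big|-(2a+1-M)y$$

and

$$M\big(|y_r|+|y_r-4\delta2^r|-\sigma_ry_r\big)+\theta_ry_r,\qquad 0\le r<\mu.$$

The breakpoints $\delta(4i+\tau(i))$ increase with $i$. The first function therefore has slope $-1$ just to the left of breakpoint $a$ and slope $+1$ just to the right.

The function of $y_r$ has slope at most $-1$ for $y_r<0$ and at least 1 for $y_r>4\delta2^r$. In between, its slope is $\theta_r-M\sigma_r$, which has sign $-\sigma_r$ and absolute value at least 1. Its minimizer is thus $4\delta2^r$ times digit $r$ of $a$.

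This gives the stated potentials. The excess over the minimum is at least the sum of the deviations of $y,y_0,\dots,y_{\mu-1}$, and this sum bounds the deviation of each $p_{w_r}$. □

In particular, the *output* $w_0$ of the reader is placed at $p_u+\delta\tau(a)$. The nodes joined to the signal of digit $r$ are $u$, $w_r$ and $w_{r+1}$, and all three are placed within $8\delta2^r$ of $p_u$.

### 2.3. STEPS AND BLOCKS

All readers in layer $k$ use $\delta=\delta_k=\alpha_k/(KN)\le1/(16M)$.

A *step* in layer $k$ has an input node $u$ and $g$ tables $\tau_1,\dots,\tau_g$ of its own. For each $j$, it has two readers with input $u$ and address $a_j^k$, one for $\tau_j$ and one for $-\tau_j$. Their outputs are placed at $p_u\pm\delta\tau_j(a^k_j)$. Any two signs $\xi,\zeta$ satisfy

$$\xi\zeta=\max\{\min(\xi,\zeta),\ \min(-\xi,-\zeta)\}.$$

Hence six comparators turn nodes at $p_u\pm\delta\xi$ and $p_u\pm\delta\zeta$ into nodes at $p_u\pm\delta\xi\zeta$. Repeating this $g-1$ times gives the output node of the step, placed at $p_u+\delta\prod_j\tau_j(a_j^k)$.

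A *block* consists of a *base* node $z$, followed by $N$ steps in series. The first step has input $z$, and each later step takes the preceding output as its input. If $z'$ is the last output, the block ends with a *closing gate* of cost

$$K|p_{z'}-\gamma p_z|=\big|K(p_{z'}-p_z)+p_z\big|. \tag{2.5}$$

For each secret digit of sign $\sigma$ that it produces, layer $k$ contains two blocks. One has base $s^+$ and is assigned the sign $\sigma$. The other has base $s^-$ and is assigned the sign $-\sigma$.

A choice of all secret digits and tables is *consistent* if every step of a block of sign $\sigma$ in layer $k$ satisfies

$$\prod_{j=1}^g\tau_j(a_j^k)=-\sigma. \tag{2.6}$$

Number the gates with the constant gates first, and then by layer and by block. Within a block, use the order of construction, with the closing gate last. The objective is

$$F=\sum_i(2C+1)^{-i}G_i,\qquad C=6\mu M+K.$$

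Our family consists of these problems, one for each choice of the tables. The secret digits do not occur in the data. Each table occurs in exactly two cost functions, and all other data are common to the family.

There are at most $2g\mu R$ blocks, and a step has $O(g\mu)$ nodes and arcs. The number of variables is therefore

$$O(g^2\mu^2RN). \tag{2.7}$$

LEMMA 2.8

For a consistent choice, the problem has a unique optimal solution, and in it every signal has its intended potentials.

*Proof*

Change coordinates as follows. For a node $v\ne z$ in a block with base $z$, use $p_v-p_z$, and assign this coordinate to the gate that creates $v$. Assign $p_z$ to the closing gate. The node of a constant gate keeps its potential as its coordinate.

Each $\tilde G_i$ then depends only on the coordinates of gate $i$ and of earlier gates. For a reader, this holds because the right-hand side of (2.2) involves only an earlier signal and a difference within the block.

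Define $p^*$ by minimizing $\tilde G_1,\tilde G_2,\dots$ in turn, each over its own coordinates. By lemma 2.4 and (2.6), every step of a block of sign $\sigma$ in layer $k$ changes the potential by $-\sigma\delta_k$. By (2.5), the base is then placed at $p_z^*=\sigma KN\delta_k=\sigma\alpha_k$. So all signals have their intended potentials. Since $N\delta_k\le\alpha_k$, the input node of every step has $|p_u^*|\le\alpha_k$.

Now let $v$ be a node that a reader of layer $k$ joins to the signal of digit $r$. Then

$$|p_v^*|\le\alpha_k+8\delta_k2^r\le\alpha_k+\frac{2^r}{2RM_0}\le\alpha_k+\frac{\lambda_r}{2R}=\alpha_{k-\lambda_r}.$$

Thus (2.2) holds with equality at $p^*$, and $G_i(p^*)=\tilde G_i(p^*)$ for all $i$. Moreover, $4\delta_kM\le1/4$ and $\lambda_r\le R/2$ give $|p^*_v|\le5/4$ for every node. The bounds $\pm3$ therefore hold for all node and arc variables.

For any $p$, let $d_i$ be the largest deviation from $p^*$ among the coordinates of gate $i$. With the earlier coordinates held at $p^*$, every type of gate has excess at least $d_i$. Changing the earlier coordinates by at most $d$ each changes $\tilde G_i$ by at most $(4+2\mu)Md$ for a reader, $4d$ for a comparator, and $Kd$ for a closing gate. Consequently,

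$$G_i(p)-G_i(p^*)\ge\tilde G_i(p)-\tilde G_i(p^*)\ge d_i-C\sum_{j<i}d_j.$$

Since $C\sum_{i>j}(2C+1)^{-i}\le\frac12(2C+1)^{-j}$, we obtain

$$F(p)-F(p^*)\ge\tfrac12\sum_j(2C+1)^{-j}d_j,$$

which is positive unless $p=p^*$. □

### 2.4. THE CONSTRAINT MATRIX

Each closing gate multiplies a displacement by $K$. The next lemma shows that these factors do not accumulate in the circuit imbalance.

LEMMA 2.9

If $K=1$, the matrix is totally unimodular. If there are $H$ blocks and $K\ge2H+2$, then $\kappa(A)\le2K$.

*Proof*

For $K=1$, we have $\gamma=0$. The matrix then consists of an identity matrix and a $0,\pm1$ matrix with at most one $+1$ and one $-1$ in each row. Such a matrix is totally unimodular.

Let $K\ge2H+2$, so that $\gamma^{H+1}\ge1/2$. Take an elementary vector $(p,x)$, and consider the graph formed by the arcs with $x_e=0$. Let $V$ be a component that contains a node of nonzero potential. Set all potentials outside $V$ to zero and recompute $x$. This gives a nonzero vector in the kernel in which every former zero is still zero. By minimality of the support, $p$ vanishes outside $V$.

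A simple path in $V$ uses at most $H$ closing arcs. After scaling, therefore, all potentials in $V$ belong to $\{1,\gamma,\dots,\gamma^H\}$. Every entry of $(p,x)$ is then a difference of two members of $\{0,1,\gamma,\dots,\gamma^{H+1}\}$. If it is nonzero, its absolute value lies between $1/(2K)$ and 1. □

Multiplying the closing constraints by $K$ makes the matrix integral and does not change its kernel.

## 3. The information available to a method

Assume in this section that

$$M_0\ge16q(1+\ln R)\ln(4M),\qquad \text{the number of steps is at most }2^g/8. \tag{3.1}$$

LEMMA 3.2

Under (3.1), no $q$-question method solves the family of section 2 in $R-1$ stages with $\varepsilon=1/4$.

Let $P$ be the uniform distribution on consistent choices. By averaging over the random choices of the method, it suffices to show that every deterministic method fails with $P$-probability at least $3/8$. Fix such a method, with exactly $R-1$ stages.

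We first count answers. Consider the first sum in (2.3), with its known weight, as the table varies.

- Its slopes come from a fixed set of $M+1$ numbers.
- At a given point $y$, all its terms but at most one equal $|y-4\delta i|\pm\delta$. So it has at most $2(M+1)$ possible values there.
- The answer to a question of type (ii) is one of two endpoints, one of $2M$ possible breakpoints, or the stationary point for one of the $M+1$ slopes.

Since $M\ge4$, every question has at most $4M$ possible answers. Hence the answers that concern one table in one stage have at most $e^\beta$ possible values, where $\beta=2q\ln(4M)$.

We compare $P$ with an experiment in which the digits are chosen late.

DELAYED EXPERIMENT

Step 0: Draw *provisional* tables for all layers, independently and uniformly. Carry out steps 1–3 for $k=1,\dots,R$.

Step 1: Draw the secret digits produced by layer $k$, independently and uniformly.

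Step 2: Redraw the tables of layer $k$, uniformly among those that agree with all answers so far and satisfy (2.6). If there are none, keep the provisional tables.

Step 3: If $k<R$, run stage $k$ of the method on the current tables.

Let $P'$ be the distribution of the resulting digits and tables. Redrawing preserves earlier answers, so the run in the experiment is the run of the method on the resulting tables.

Consider a step $e$ of layer $k$. Let $m_j$ be the mean of $\tau_j(a_j^k)$ when $\tau_j$ is uniform among the tables that agree with the answers of stages $1,\dots,k-1$. Put $\eta_e=-\sigma\prod_jm_j$, where $\sigma$ is the sign of the block containing $e$. This number is determined by the outcome of the experiment.

LEMMA 3.3

Every outcome $\omega$ with $P'(\omega)>0$ satisfies $P(\omega)=P'(\omega)\prod_e(1+\eta_e)$.

*Proof*

Let $\Omega_k$ be the set of all choices of tables for layer $k$. Let $C_k\subseteq\Omega_k$ consist of those that satisfy (2.6) for the digits of $\omega$. Let $S_k\subseteq\Omega_k$ consist of those that agree with the first $k-1$ stages of the run on $\omega$.

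Each answer depends on at most one table, so $S_k$ is a product over tables. Under the uniform distribution on $S_k$, the conditions (2.6) are therefore independent, and that of step $e$ has probability $(1+\eta_e)/2$. On $\Omega_k$, each has probability $1/2$. Thus

$$\frac{|S_k\cap C_k|/|S_k|}{|C_k|/|\Omega_k|}=\prod_{e\text{ in layer }k}(1+\eta_e). \tag{3.4}$$

If $\omega$ is inconsistent, some $S_k\cap C_k$ is empty, and both sides of the claim vanish.

Suppose that $\omega$ is consistent. The experiment produces $\omega$ exactly when it draws the right digits and, for each $k$, the provisional tables lie in $S_k$ and step 2 selects the right tables. With $D$ secret digits, this gives

$$P'(\omega)=2^{-D}\prod_k\frac{|S_k|}{|\Omega_k|\,|S_k\cap C_k|},\qquad P(\omega)=2^{-D}\prod_k\frac1{|C_k|}.$$

The claim follows from (3.4). □

LEMMA 3.5

For every step $e$, $\ \mathbb E_{P'}|\eta_e|\le2^{-g}$.

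*Proof*

Let $e$ lie in layer $k$. For a set $S$ of tables and a set $I$ of addresses, define

$$X(S,I)=\ln2-\frac{\mathrm{Ent}(\tau|_I)}{|I|}\ \ge0,$$

where $\tau$ is uniform on $S$ and $\mathrm{Ent}$ is Shannon entropy with natural logarithms. We use two standard facts.

(1) If $I$ is split into equal parts and $I'$ is a uniformly random part, then $\mathbb EX(S,I')\le X(S,I)$. This is subadditivity of entropy.

(2) If $S$ is split into at most $e^\beta$ parts and $S'$ is the part containing $\tau$, then $\mathbb EX(S',I)\le X(S,I)+\beta/|I|$. Indeed, conditioning on the part lowers entropy by at most $\beta$ on average.

For $0\le t\le k-1$, let the history $\mathcal H_t$ consist of the answers of stages $1,\dots,t$, together with the digits and tables fixed in steps 1 and 2 for layers $1,\dots,t$. Let $S_{j,t}$ be the set of tables $\tau_j$ that agree with these answers. Let $I_{j,t}$ be the set of values of $a_j^k$ that agree with these digits and with the public ones.

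The history restricts the provisional tables of layer $k$ only through their answers. Given $\mathcal H_t$, the provisional $\tau_j$ are therefore independent, and each is uniform on its set $S_{j,t}$.

Let $1\le t\le k-1$. Digit $r$ of $a_j^k$ is undetermined by $\mathcal H_{t-1}$ precisely when $k-\lambda_r\ge t$, that is, when $2^r\le(k-t)M_0$. As $(k-t)M_0<M$, it follows that

$$|I_{j,t-1}|\ge(k-t)M_0.$$

The questions of stage $t$ are determined by $\mathcal H_{t-1}$, while the digits produced by layer $t$ are drawn afresh. Hence the $2g$ sets $S_{j,t},I_{j,t}$ are independent given $\mathcal H_{t-1}$. Writing $X_{j,t}=X(S_{j,t},I_{j,t})$, we obtain from (1) and (2)

$$\mathbb E[X_{j,t}\mid\mathcal H_{t-1}]\le X_{j,t-1}+\frac{\beta}{(k-t)M_0}.$$

Put $\beta_t=\sum_{t<t'<k}\beta/((k-t')M_0)$. By conditional independence, the expectation of $\prod_j(X_{j,t}+\beta_t)$ does not increase with $t$. At $t=0$, all $X_{j,0}$ vanish, and $\beta_0\le\beta(1+\ln R)/M_0\le1/8$ by (3.1).

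At $t=k-1$, we have $I_{j,k-1}=\{a_j^k\}$, and Pinsker's inequality gives $X_{j,k-1}\ge m_j^2/2$. Therefore $\mathbb E\eta_e^2\le2^g8^{-g}=4^{-g}$. The Cauchy–Schwarz inequality completes the proof. □

*Proof of lemma 3.2*

Let $\sigma$ be the sign of the final digit and $s^+$ its first signal node. Let $E$ be the event that the value returned for $p_{s^+}$ differs from $\sigma\alpha_R=\sigma/2$ by more than $1/4$. By lemma 2.8, the method fails on every consistent outcome in $E$.

In the delayed experiment, $\sigma$ is drawn after the last stage, so $P'(E)\ge1/2$. Since $|\eta_e|\le1$, we have $\prod_e(1+\eta_e)\ge1-\sum_e|\eta_e|$. Lemmas 3.3 and 3.5, with (3.1), now give

$$P(E)\ge P'(E)-\sum_e\mathbb E_{P'}|\eta_e|\ge\frac12-\frac18=\frac38.\qquad\square$$

## 4. Proof of the lower bounds

We now prove theorem 1.1. For a power of two $R$ with $2\le R\le n$, take $g=\lceil\log_2(8n)\rceil$, and let $M_0$ be the power of two with $200q\ell^2\le M_0<400q\ell^2$. Then $1+\ln R\le\ell$ and

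$$\ln(4M)\le\ln800+\ln(2nq)+2\ln\ell\le10\ell.$$

So the first condition in (3.1) holds, and $g,\mu=O(\ell)$. By (2.7), the number of variables is

$$O(\ell^4RN)=O\big(\ell^4R+\ell^6qR^2/K\big). \tag{4.1}$$

If this number is at most $n$, then so is the number of steps, and the second condition in (3.1) holds as well. We then add isolated nodes with cost $|p_v|$ to reach exactly $n$ variables. Lemma 3.2 shows that at least $R$ stages are needed.

Let $c'>0$ be a sufficiently small absolute constant.

For part (a), take $K=1$, and let $R$ be the largest power of two not exceeding $c'\sqrt{n/q}/\ell^3$. Then (4.1) is at most $n$. The matrix is totally unimodular by lemma 2.9.

For part (b), take $K=\lfloor\kappa/2\rfloor$, and let $R$ be the largest power of two not exceeding $c'\min\{n,\kappa,\sqrt{n\kappa/q}\}/\ell^4$. If $R\ge2$, then $\kappa\ge2/c'$, so $K\ge\kappa/3$. Again (4.1) is at most $n$. The number of blocks is $H=O(\ell^2R)=O(c'\kappa)$, so $2H+2\le K$. Lemma 2.9 gives $\kappa(A)\le\kappa$.

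Both parts follow with $c=c'/2$, provided that $R\ge2$. Otherwise the claimed bound is less than 1. In that case, take $A=0$, $b=0$, and the two problems with $f_1(t)=|t\pm1/2|$ and all other costs zero. These require one stage. □

When $K=1$, scaling all variables by $2RN\le2n$ makes all breakpoints, and the optimal solution of lemma 2.8, integral. Part (a) therefore also holds for finding an exact optimum of the integer problem with $|x_i|\le6n$.

## 5. A description of a matching routine

The following routine proves theorem 1.2. It spends half of its stages on a uniform grid and the other half on local refinement. A *cell* is an interval between consecutive grid points. We write $\hat f_i$ for the linear interpolation of $f_i$ on its current grid, and $\hat F=\sum_i\hat f_i$. Variables whose intervals have length zero are fixed and ignored.

HALVING ROUTINE

**Input:** a box with sides at most $B$. **Output:** a feasible point $\bar x$ and a box with sides at most $B/2$.

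Step 0: Set $S=\lceil\sqrt{48n\kappa/q}\,\rceil$.

Step 1: Divide each interval into $qS$ equal cells. Evaluate the costs at the grid points, in $S+1$ stages.

Step 2: For $t=1,\dots,S$, find by linear programming the lexicographically smallest minimizer $\hat x^t$ of $\hat F$ over the feasible points of the box. For each $i$, trisect a cell containing $\hat x^t_i$ and the cells adjacent to it. Evaluate $f_i$ at the new points, at most six, in one stage.

Step 3: Set $\bar x=S^{-1}\sum_t\hat x^t$. Intersect the box with $\{x:\|x-\bar x\|_\infty\le B/4\}$.

Let $x^*$ be the lexicographically smallest optimal solution of (RP), and suppose that it lies in the input box. For a solution $\hat x$ found in step 2, call $i$ *close* if $\hat x_i\ne x_i^*$ and no whole cell lies between these two numbers. The next lemma is the exchange argument of [11], applied to a nonuniform grid.

LEMMA 5.1

$\|\hat x-x^*\|_\infty\le\kappa\sum_{i\text{ close}}|\hat x_i-x_i^*|$.

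*Proof*

Every vector $d$ in the kernel of $A$ is a sum of elementary vectors $h$ such that $h_i\ne0$ implies $h_id_i>0$; see [16]. Apply this to $d=\hat x-x^*$. We claim that each $h$ has a close index in its support.

Suppose not. For each $i$ in the support, choose a cell between $x_i^*$ and $\hat x_i$, and let $c_i$ be the slope of $\hat f_i$ on it. For small $\theta>0$, convexity gives

$$f_i(x_i^*+\theta h_i)-f_i(x_i^*)\ \le\ \theta h_ic_i\ \le\ \hat f_i(\hat x_i)-\hat f_i(\hat x_i-\theta h_i).$$

Hence $F(x^*+\theta h)+\hat F(\hat x-\theta h)\le F(x^*)+\hat F(\hat x)$. Both new points are feasible, so each is optimal for its problem. One of $h$ and $-h$ is lexicographically negative, contradicting the choice of $x^*$ or of $\hat x$.

It follows that $\|h\|_\infty\le\kappa\sum_{i\text{ close}}|h_i|$. Now sum over the decomposition. □

*Proof of theorem 1.2*

If $x_i^*$ is not the right endpoint of its interval, let $W_i^+$ consist of the cell $[u,v]$ with $u\le x_i^*<v$ and the next cell to the right, if there is one. Otherwise let $W_i^+$ be empty. Define $W_i^-$ symmetrically. These intervals can only shrink under refinement. After step 1, their total length is at most $4nB/(qS)$.

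Suppose that $i$ is close and $\hat x_i>x_i^*$. Then every cell containing $\hat x_i$ belongs to $W_i^+$, so step 2 trisects all cells of $W_i^+$. The new $W_i^+$ consists of at most two of the pieces. Its length thus falls by at least one third of its old value, which is at least $|\hat x_i-x_i^*|/3$. The case $\hat x_i<x_i^*$ is symmetric.

Summing over the iterations and using lemma 5.1, we obtain

$$\|\bar x-x^*\|_\infty\le\frac1S\sum_t\|\hat x^t-x^*\|_\infty\le\frac{3\kappa}{S}\cdot\frac{4nB}{qS}\le\frac B4.$$

So the new box contains $x^*$. Each call takes $2S+1$ stages, and $\lceil\log_2(B/\varepsilon)\rceil$ calls give the required accuracy. □

## 6. Concluding remarks

With eight new grid points per variable per stage, locating the optimum of a totally unimodular problem to a fixed small fraction of its box takes about $\sqrt n$ stages in the worst case. Randomization does not change this. The small stage counts in [10] are consistent with our result, since those experiments used random or applied data and stopped on a relative objective gap. Our costs have exponentially different scales, and our bounds say nothing about that stopping rule.

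Several gaps remain. For $1\ll\kappa\ll n/q$, the bounds of theorems 1.1 and 1.2 do not meet. The lower bounds are for fixed $B/\varepsilon$, and do not show that the factor $\log(B/\varepsilon)$ multiplies them. The matrices in theorem 1.1(b) may have subdeterminants much larger than $\kappa$, so the factor that we prove necessary in the grid is $\kappa$ and not $\Delta$. Finally, our budget is $q$ questions for each function, as in [10] and [11]. It would be interesting to know whether a randomized method does better when it may divide $nq$ questions freely among the functions.
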